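# Lower bounds for sparse Gram–Schmidt preconditioners constructed column by column

Claude

*Autonomous unpublished manuscript*

A method for computing a triangular approximate inverse factor is called causal if the $k$th column depends only on the leading $k\times k$ submatrix. The least squares Gram–Schmidt preconditioners are of this type. Let $K>1$ and $q^2\ln^3n\le c_Kn$, where $c_K>0$ depends only on $K$. We construct dense positive definite matrices of order $n$ on which a factor with two off-diagonal entries per column attains condition number at most $K$, whereas every causal method with at most $q$ such entries gives, with high probability, at least $\exp(c_Kn/(q\ln n)^2)$. A weighted least squares method shows that, for fixed $q\ge2$, polynomial guarantees are lost exactly when $K-1$ reaches the order $1/\ln n$. A variant, with $K$ of order $q\ln n$, covers methods using $qn$ off-diagonal entries in total.

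*Keywords:* Preconditioner; Gram–Schmidt orthogonalization; Least squares; Condition number; Lower bound

*AMS Subject Classifications:* 65F08; 65F35; 65F50

## 1. Introduction

Consider a linear system $Ax=b$, where $A$ is real symmetric positive definite (SPD) of order $n$. A *factor* is a regular upper triangular matrix $Z=(z_1,\dots,z_n)$. Preconditioning with $Z$ amounts to running the conjugate gradient (CG) algorithm on

$$S=Z^tAZ,\tag{1}$$

and one wants the condition number $\kappa(S)=\lambda_{\max}(S)/\lambda_{\min}(S)$ to be small. Set $\mathcal J_k=\{j<k\mid Z_{jk}\ne0\}$. The *filling* of $Z$ is $\max_k|\mathcal J_k|$.

Let $A_k$ be the leading submatrix of order $k$, and let $\tilde a_k$ consist of the first $k-1$ entries of the $k$th column of $A$. Straubhaar [1] takes $z_k$ proportional to $(u^t,1,0,\dots,0)^t$ with $(z_k|Az_k)=1$, where $u$ minimizes

$$\|A_{k-1}u+\tilde a_k\|\tag{2}$$

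on a small support. In his optimal filling, adapted from [2], the support grows greedily until (2) falls below a tolerance or the filling reaches a cap.

THEOREM 1.1 [1, Corollary 5.2] *If all residuals* (2) *are at most $\varepsilon$ and $\delta=(n-1)\varepsilon/\lambda_{\min}(A)<1$, then $\kappa(S)\le(1+\delta)/(1-\delta)$.*

This gives no information when the cap is reached before such a tolerance is met. The natural benchmark is then

$$\kappa_p(A)=\min\{\kappa(Z^tAZ)\mid Z\text{ is a factor of filling at most }p\}.$$

Can better supports, another norm in (2), or a larger cap bring $\kappa(S)$ near $\kappa_p(A)$?

The closest positive result known to us is due to Kaporin [3]. On each pattern, the factorized sparse approximate inverse of [4] minimizes $(\operatorname{Tr}S/n)^n/\det S$, and $\kappa(S)$ is at most four times this number. If $\kappa_p(A)\le K\le2$, an exhaustive choice of each support therefore gives

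$$\kappa(S)\le4\exp\big(O(n(K-1)^2)\big).\tag{3}$$

This criterion is developed further in [5–7]. Brarda *et al.* [8] optimize all entries of the factor jointly for a spectral objective and report numerical gains. Lower bounds for algorithms that receive a matrix piece by piece are known for vector sparsification [9] and for factorization norms [10]. We know of none for sparse triangular preconditioners.

We show that the answer is negative, and that the obstacle is the fact that (2) involves only $A_k$. For every fixed $K>1$, $\theta>0$ and filling, any method with this property gives $\kappa(S)\ge\exp(n^{1-o(1)})$ and $\kappa(S)\ge\kappa(A)^{1-\theta}$ on some dense matrices with $\kappa_2(A)\le K$. Conversely, a weighted form of (2) replaces $(K-1)^2$ in (3) by $e^{-1/(K-1)}$, at the cost of a factor of order $n^2$. The lower bound has the same type of dependence on $K$.

Section 2 describes the methods, and sections 3 and 4 construct the matrices. Both bounds are proved in section 5, and section 6 gives two variants.

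## 2. Causal methods

Arithmetic is exact, the ordering of the unknowns is fixed, and $\|\cdot\|$ is the Euclidean or spectral norm.

A method is *causal* if, for given $n$, the column $z_k$ is a function of $A_k$. It may use unlimited computation and random numbers independent of $A$; all functions are assumed measurable. In particular, it may use $z_1,\dots,z_{k-1}$. It *has filling $q$* if its factors always have filling at most $q$.

*Remark 1* For fixed parameters, the Gram–Schmidt preconditioners of [1] are causal, with or without diagonal scaling and block treatment. With optimal filling, the filling is at most $p_{\max}+s-1$ in the notation of [1]. The methods of [4] and [11] are also causal whenever the support of column $k$ is prescribed or selected from $A_k$.

### 2.1 *A weighted least squares method*

The following method is causal and has filling $p$. Here $Z_{k-1}$ is the leading submatrix of $Z$, and $\det A_0=1$.

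**WLS algorithm**

For $k=1,\dots,n$, do:

1. Among all $u\in\mathbb R^{k-1}$ with at most $p$ non-zero entries, minimize
$$\|Z_{k-1}^{-1}A_{k-1}^{-1}r\|^2+(r|A_{k-1}^{-1}r),\qquad r=A_{k-1}u+\tilde a_k.\tag{4}$$
2. Set $z_k=(\det A_{k-1}/\det A_k)^{1/2}\,(u^t,1,0,\dots,0)^t$.

On each support, (4) is a least squares problem for the residual in (2).

## 3. An almost orthogonal triangular matrix

A triangular matrix can be almost orthogonal and yet far from diagonal. This phenomenon is known from the logarithmic factor in the perturbation theory of the Cholesky decomposition [12]. We need an example that becomes almost singular when its even columns are replaced by those of the identity.

LEMMA 3.1 *Let $0<\sigma_0\le\eta\le1/100$. There is a strictly upper triangular matrix $U$, of order $2\le d\le2\lceil e^{\pi/(2\eta)}\ln(4/\sigma_0)\rceil$, with the following properties. Let $U_0$ be $U$ with its even columns set to zero, and let $\sigma$ be the smallest singular value of $I+U_0$.*

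(i) *$\|(I+U)^{\pm1}\|\le1+2\eta$. In particular, $\|U\|,\|U_0\|\le2.1$.*

(ii) *$\sigma_0/2\le\sigma\le\sigma_0$.*

(iii) *There are $f,c\in\mathbb R^d$, with $f$ vanishing at the even indices, such that*

$$\|f\|=\eta,\qquad(f|c)=1,\qquad\|c\|\le3/\eta,\qquad\|(I+U_0)c\|\le3\sigma/\eta.$$

*Proof* Let $N=\lceil e^{\pi/(2\eta)}\ln(4/\sigma_0)\rceil$. Let $\Theta$ be strictly upper triangular of order $N$, with $\Theta_{ij}=\eta/(j-i)$ for $i<j$. Set

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\Omega=\exp(\Theta\otimes J)=\cos\Theta\otimes I_2+\sin\Theta\otimes J.$$

Then $\Omega$ is upper triangular with unit diagonal. By Hilbert's inequality [13], the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$. The symmetric part $\frac12(\Theta-\Theta^t)\otimes J$ of $\Theta\otimes J$ thus has norm at most $\pi\eta/2$. Hence $\|\Omega^{\pm1}\|\le e^{\pi\eta/2}\le1+2\eta$.

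The matrix $\cos\Theta$ is a leading section of the upper triangular Toeplitz operator with symbol $\cos(\eta\ln(1-z))$. This symbol is bounded by 2 in the unit disc and vanishes at $z_0=1-e^{-\pi/(2\eta)}$. The operator therefore has norm at most 2 and annihilates $(1,z_0,z_0^2,\dots)^t$. For $v=(1,z_0,\dots,z_0^{N-1})^t$, since $z_0^N\le\sigma_0/4$, we obtain

$$\|(\cos\Theta)v\|\le2z_0^N(1-z_0^{2N})^{-1/2}\|v\|\le\sigma_0\|v\|.$$

Let $\Omega_0$ be $\Omega$ with its even columns replaced by those of $I$. It maps the vector with odd part $v$ and even part $-(\sin\Theta)v$ to the vector with odd part $(\cos\Theta)v$ and even part zero. Its smallest singular value is therefore at most $\sigma_0$.

Let $d$ be the least order of a leading submatrix of $\Omega_0$ with this property, and let $I+U$ be the leading submatrix of $\Omega$ of order $d$. Triangularity gives (i). For (ii), use

$$\begin{pmatrix}B&C\\0&D\end{pmatrix}^{-1}=\begin{pmatrix}B^{-1}&0\\0&I\end{pmatrix}\begin{pmatrix}I&-C\\0&I\end{pmatrix}\begin{pmatrix}I&0\\0&D^{-1}\end{pmatrix}\tag{5}$$

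with $\|B^{-1}\|<1/\sigma_0$, $\|C\|\le1$ and $D=1$.

Finally, take a unit vector $\xi$ with $\|(I+U_0)\xi\|=\sigma$, and split it into odd and even parts $\xi_o+\xi_e$. Since $(I+U_0)\xi=(I+U)\xi_o+\xi_e$, we have $\|\xi_e\|\le\sigma+1.02\|\xi_o\|$, so $\|\xi_o\|\ge1/3$. Set $f=\eta\xi_o/\|\xi_o\|$ and $c=\xi/(\eta\|\xi_o\|)$. ■

## 4. Construction of the matrices

Fix $1<K\le2$, $0<\theta<1$ and integers $n\ge2$, $q\ge1$ such that

$$q^2\ln^3n\le\gamma n,\qquad\gamma=\exp\Big(-\frac{C_0}{\theta(K-1)}\Big),\tag{6}$$

where $C_0$ is an absolute constant chosen below. Apply Lemma 3.1 with $\eta=(K-1)/100$ and $\sigma_0=(\eta/100)^{2/\theta}$, and set

$$\mu=\frac{\eta}{10\sigma},\qquad\ell=\lceil(50/\sigma)^2\rceil,\qquad m=\lceil10^4d^2\ell q\ln n\rceil,$$

$$M=8m,\qquad L=\ell M,\qquad T=\Big\lfloor\frac{n}{7d^2ML}\Big\rfloor.$$

Both $\ln d$ and $\ln\ell$ are $O(1/(\theta(K-1)))$. We can thus choose $C_0$ so that $7d^2ML\le(q\ln n)^2/(4\gamma)$. Together with the choice of $\sigma_0$, this gives

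$$T\ge\frac{2\gamma n}{(q\ln n)^2}\ge2\ln n,\qquad n\ge\ell,\qquad\frac\mu e\ge\Big(\frac3\sigma\Big)^{1-\theta/2}\ge e.\tag{7}$$

We shall construct a random upper triangular matrix $R=(x_1,\dots,x_n)$ with positive diagonal and take

$$A=DR^tRD,\qquad D=\operatorname{diag}(\|x_1\|^{-1},\dots,\|x_n\|^{-1}).\tag{8}$$

This matrix is SPD with unit diagonal, and $A_k$ is determined by $x_1,\dots,x_k$. The *main* columns of $R$ defeat causal methods. The *auxiliary* columns, placed between them, ensure that a good sparse factor exists.

THEOREM 4.1 [14, Theorem II.13] *For $a\le a'$ and $t>0$, all singular values of an $a\times a'$ matrix with independent standard Gaussian entries lie within $\sqrt a+t$ of $\sqrt{a'}$, with probability at least $1-2e^{-t^2/2}$.*

### 4.1 *The main columns*

The first $M$ columns of $R$ form $E_0=(e_1,\dots,e_M)$. The other main indices form $T$ successive stages, each made of $d$ successive blocks of $L$ indices. Their positions are fixed in section 4.2. Write $(s,j)$ for block $j$ of stage $s$. Let $\mathcal I_1$ and $\mathcal I_2$ be the unions of the blocks with $j$ odd and $j$ even, respectively.

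Each $k\in\mathcal I_1\cup\mathcal I_2$ receives an independent standard Gaussian vector $g_k\in\mathbb R^M$. Let $G_{sj}$ have the columns $L^{-1/2}g_k$ for $k$ in block $(s,j)$, and let $E_s$ have the columns $e_k$ for $k$ in stage $s$. Set

$$G_s=\operatorname{diag}(G_{s1},\dots,G_{sd}),\qquad\Delta_s=G_sG_s^t-I,\qquad F_s=E_sG_s^t.$$

Bold letters denote Kronecker products with $I_M$; for example, $\mathbf U=U\otimes I_M$. Starting from $h_0=E_0$, define

$$\begin{aligned}
X_s&=E_s+(F_s\mathbf U_0+h_{s-1}\mathbf f^t)G_s,&\qquad Y_s&=X_sG_s^t,\\
W_s&=E_s+(F_s\mathbf U+h_{s-1}\mathbf f^t)G_s,&\qquad h_s&=\mu(h_{s-1}-Y_s\mathbf c).
\end{aligned}\tag{9}$$

The main columns of $R$ are those of $X=(E_0,X_1,\dots,X_T)$. The good factor will approximately turn them into the columns $w_k$ of $W=(E_0,W_1,\dots,W_T)$. Both matrices vanish outside the main rows. We also regard them as square matrices on the main indices, where they are upper triangular with unit diagonal.

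With $N_s=I+\mathbf U_0(I+\Delta_s)$, we have

$$Y_s=F_sN_s+h_{s-1}\mathbf f^t(I+\Delta_s).\tag{10}$$

Let $\mathcal G$ be the event that $\|\Delta_s\|\le\sigma/10$ for all $s$. By Theorem 4.1 with $t=\sqrt M$, it fails with probability at most $2ne^{-4m}$. On $\mathcal G$, we have $\|G_s\|\le1.01$ and $\|N_s^{-1}\|\le2/\sigma$.

LEMMA 4.2 *On $\mathcal G$, the singular values of $W$ lie in $[1-5\eta,1+5\eta]$, and*

$$\|h_s\|\le1,\qquad\|(h_0,\dots,h_T)\|\le2,\qquad\|X^{-1}\|\le(3/\sigma)^T.$$

*Proof* Since $\mathbf f^t\mathbf c=I$, equation (10) gives

$$h_s=h_{s-1}P_s+E_sQ_s,\qquad P_s=-\mu\mathbf f^t\Delta_s\mathbf c,\qquad Q_s=-\mu G_s^tN_s\mathbf c.$$

By Lemma 3.1, $\|P_s\|\le3\mu\sigma/10\le1/2$ and $\|N_s\mathbf c\|\le4\sigma/\eta$, so $\|Q_s\|\le1/2$. Hence $\|h_s\|\le1$ by induction. The $E_s$ have orthogonal ranges, so the norm $\nu$ of $(h_0,\dots,h_T)$ satisfies $\nu\le\nu/2+1$.

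The matrix $O_s=(I+\Delta_s)^{-1/2}G_s$ has orthonormal rows, and $\|G_s-O_s\|\le\sigma/10$. The diagonal block $I+G_s^t\mathbf UG_s$ of $W$ is thus within $\sigma/2$ of $I+O_s^t\mathbf UO_s$. The latter is orthogonally similar to $\operatorname{diag}(I+\mathbf U,I)$, whose singular values are within $2\eta$ of 1. The remaining part of $W$ is

$$(0,h_0\mathbf f^tG_1,\dots,h_{T-1}\mathbf f^tG_T),$$

and its norm is at most $2.02\eta$. This proves the claim on $W$.

The same comparison shows that the diagonal blocks of $X$ have smallest singular value at least $\sigma/2$. By (5), each stage multiplies the bound on the inverse by at most $(1+2\eta)\,2/\sigma\le3/\sigma$. ■

### 4.2 *The auxiliary columns*

Split $F_s$ and $Y_s$ into blocks $F_{sj}$ and $Y_{sj}$ of $M$ columns. For $k\in\mathcal I_2$, write $g_k=\omega_k\bar g_k$, where $\omega_k$ is the sign of the first entry of $g_k$. This sign is uniform and independent of $\bar g_k$. If $k$ lies in block $(s,j)$, then

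$$x_k=e_k,\qquad w_k=x_k+\omega_ku_k,\qquad u_k=L^{-1/2}B_{sj}\bar g_k,\qquad B_{sj}=\sum_{i<j}U_{ij}F_{si}.\tag{11}$$

We shall place a close copy of $u_k$ before column $k$. One off-diagonal entry then suffices to approximate $w_k$, but its sign cannot be read from $A_k$.

The matrix $N_s$ is block upper triangular with identity diagonal blocks, and $\Delta_s$ is block diagonal. Solving (10) for $F_s$ therefore expresses each column of $B_{sj}$ as a combination of the $jM$ columns of $h_{s-1},Y_{s1},\dots,Y_{s,j-1}$. The coefficients depend only on $G_{s1},\dots,G_{s,j-1}$.

Let $\tau=n^{-9}\mu^{-T}$. Suppose that vectors $v_1,\dots,v_r$ are represented by existing columns $x_{j_1},\dots,x_{j_r}$; a main column represents itself. To *store* $\sum_i\alpha_iv_i$, we use the next $r$ free indices and set

$$x_{k+1}=\alpha_1x_{j_1}+\tau e_{k+1},\qquad x_{k+i}=x_{k+i-1}+\alpha_ix_{j_i}+\tau e_{k+i}\quad(2\le i\le r).\tag{12}$$

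The last of these columns represents the sum. Terms with zero coefficient are kept, so all positions are non-random.

**Construction of $R$**

Start with $E_0$. For $s=1,\dots,T$, do:

1. For $j=1,\dots,d$, do:
   - If $j$ is even, store the columns of $B_{sj}$.
   - For each index $k$ of block $(s,j)$ in turn, store $u_k$ if $j$ is even, and then append $x_k$.
   - Store the columns of $Y_{sj}$, each a combination of the $L$ main columns of the block.
2. Store the columns of $h_s=\mu(h_{s-1}-\sum_jc_jY_{sj})$.

A stage uses at most

$$dL+d^2M^2+2dML+(d+1)M\le5d^2ML$$

indices, so fewer than $n$ are used in all. Set $x_k=e_k$ for the remaining ones.

LEMMA 4.3 *On $\mathcal G$, a factor of filling at most 2, supported on a non-random pattern, gives condition number at most $K$. Moreover,*

$$\lambda_{\min}(A)\ge\lambda_0:=n^{-29}(3/\sigma)^{-2T},\qquad\kappa(A)\le n/\lambda_0.$$

*Proof* Each stored sum has at most $n$ terms. Its coefficients have modulus at most $5/\sigma\le n$, and the exact vectors being combined have norm at most 4. If their representatives have errors at most $\delta$, the partial sums (12) have errors at most $n^2\delta+n\tau$.

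The columns of $Y_{sj}$ thus have errors at most $n\tau$. The largest error $\delta_s$ in a column of $h_s$ satisfies $\delta_0=0$ and $\delta_s\le\mu\delta_{s-1}+2n^3\tau$, so $\delta_s\le2n^3\mu^T\tau$. Two further sums lead to $B_{sj}$ and $u_k$. All errors are therefore at most $4n^7\mu^T\tau=4n^{-2}$.

Define a factor $Z^*$ as follows.

- For auxiliary $k$, solve (12) for $e_k$. This gives $Rz_k^*=e_k$ with at most two off-diagonal entries.
- For $k\in\mathcal I_2$, take $z_k^*=e_k+\omega_ke_{k-1}$. Here $x_{k-1}$ is the representative of $u_k$.
- For all other $k$, take $z_k^*=e_k$.

After a symmetric permutation, $RZ^*$ is within $4n^{-3/2}\le\eta$ of $\operatorname{diag}(W,I)$. The factor $D^{-1}Z^*$ therefore gives condition number at most $((1+6\eta)/(1-6\eta))^2\le K$.

The columns of $R$ have norm at most $5n^2$. The vector $R^{-1}e_k$ is a column of $X^{-1}$ for main $k$, and equals $z_k^*$ otherwise. In both cases its norm is at most $2n^{10}(3/\sigma)^T$. Hence

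$$\kappa(R^tR)\le100n^{26}(3/\sigma)^{2T}\le1/\lambda_0.$$

By (8), $\lambda_{\min}(A)\ge1/\kappa(R^tR)$ and $\lambda_{\max}(A)\le\operatorname{Tr}A=n$. ■

## 5. Theoretical results

The recursion for $h_s$ multiplies by $\mu$ and remains bounded only through cancellation. We show that a sparse causal method cannot reproduce this cancellation, so that a certain volume grows. Measuring limited control of an unstable recursion by volume is familiar from data-rate theorems [15].

LEMMA 5.1 *Let $H$ be an $m\times M$ matrix of rank $m$, let $y\in\mathbb R^m$, and set $H^+=H^t(HH^t)^{-1}$. Let $g=g'+g''$, with $g'$ in the row space of $H$ and $0\ne g''\in\ker H$. Then*

$$\varrho(g)=\frac{\det\big((H+yg^t)(H+yg^t)^t\big)}{\det(HH^t)}$$

*is positive and has the following properties.*

(i) *If $H^+y$ lies in a subspace with orthogonal projector $\Pi$, then $1/\varrho(g)\le1+\|\Pi g\|^2/\|g''\|^2$.*

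(ii) *If $\|g''\|\ge2\|g'\|$, then $1/\varrho(g)+1/\varrho(-g)\le2$.*

*Proof* Set $\xi=H^+y$, $\alpha=(\xi|g)$ and $\beta=\|\xi\|\,\|g''\|$. A regular transformation on the left and an orthogonal one on the right reduce to $H=(I,0)$ and $y=\|\xi\|e_1$. Only the first row is then updated. Its squared distance from the span of the other rows gives

$$\varrho(g)=(1+\alpha)^2+\beta^2>0.$$

For (i), let $a=\|\Pi g\|/\|g''\|$. Then $|\alpha|\le a\beta$, so

$$1\le|1+\alpha|+a\beta\le\sqrt{(1+a^2)\varrho(g)}.$$

For (ii), let $v=1+\alpha^2+\beta^2$. Since $\beta\ge2|\alpha|$, we have $v^2-v\ge4\alpha^2$. The sum in question is $2v/(v^2-4\alpha^2)\le2$. ■

THEOREM 5.2 *Let $1<K\le2$, $0<\theta<1$, and let $n\ge2$ and $q\ge1$ satisfy* (6). *Let $A$ be the random SPD matrix* (8). *For every causal method of filling $q$, with probability at least $1-n^{-2}$,*

$$\kappa_2(A)\le K\qquad\text{and}\qquad\kappa(S)\ge\max\Big\{\exp\Big(\frac{\gamma n}{(q\ln n)^2}\Big),\ \kappa(A)^{1-\theta}\Big\}.\tag{13}$$

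*Proof* Let $Z$ be the computed factor and $V=RDZ$, so that $S=V^tV$. Let $\Gamma$ consist of the first $m$ rows of $V^{-1}$, and set $y_k=\Gamma x_k$.

The vector $y_k$ consists of the first $m$ entries of $(DZ)^{-1}e_k$. By causality and triangularity, it is determined by $x_1,\dots,x_k$ and the random numbers of the method. The identity $(DZ)^{-1}(DZ)e_k=e_k$ gives

$$y_k\in\operatorname{span}\{y_j\mid j\in\mathcal J_k\},\qquad k>m.\tag{14}$$

Set $H_s=\Gamma h_s$. The first $m$ columns of $H_0$ form the inverse of the leading $m\times m$ submatrix of $V$, so $\det(H_0H_0^t)\ge\|V\|^{-2m}$. On $\mathcal G$, Lemma 4.2 gives $\det(H_TH_T^t)\le\|V^{-1}\|^{2m}$. By (9),

$$H_s=\mu\Big(H_{s-1}-L^{-1/2}\sum_{j=1}^d\ \sum_{k\text{ in block }(s,j)}c_jy_kg_k^t\Big).$$

Perform these rank-one updates in increasing order of $k$. Let $H$ denote the matrix just before update $k$, and let $\varrho_k$ be the corresponding ratio from Lemma 5.1. By that lemma, $H$ keeps rank $m$ almost surely. On $\mathcal G$ we obtain

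$$\kappa(S)^m\ge\frac{\det(H_TH_T^t)}{\det(H_0H_0^t)}=\mu^{2mT}\prod_{k\in\mathcal I_1\cup\mathcal I_2}\varrho_k.\tag{15}$$

Call the *past* of $k$ the vectors $g_i$, $i<k$, together with the random numbers of the method. It determines $H$ and is independent of $g_k$. The row space and kernel of $H$ have dimensions $m$ and $7m$. Theorem 4.1, with $a=1$ and $t=\sqrt m/10$, shows that

$$\|g_k'\|\le1.2\sqrt m,\qquad\|g_k''\|\ge2.4\sqrt m,\tag{16}$$

except with probability $4e^{-m/200}\le4n^{-4}$.

*Indices in $\mathcal I_1$.* Here the past determines $x_1,\dots,x_{k-1}$, and hence $y_1,\dots,y_{k-1}$. For $\mathcal J\subset\{1,\dots,k-1\}$, let $\Pi_{\mathcal J}$ be the orthogonal projector onto $\operatorname{span}\{H^+y_j\mid j\in\mathcal J\}$. Conditionally on the past,

$$\mathbb E\exp(\|\Pi_{\mathcal J}g_k\|^2/4)\le2^{|\mathcal J|/2}.$$

Markov's inequality and a union bound give

$$\|\Pi_{\mathcal J}g_k\|^2\le20|\mathcal J|\ln n\quad\text{for all }\mathcal J,\tag{17}$$

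except with probability $\sum_{i\ge1}n^i2^{i/2}n^{-5i}\le2n^{-4}$. This covers the set $\mathcal J_k$, although the method chooses it after seeing $x_k$. By (14), (16) and Lemma 5.1(i),

$$-\ln\varrho_k\le\frac{4|\mathcal J_k|\ln n}{m}.$$

*Indices in $\mathcal I_2$.* By (11), the past and $\bar g_k$ determine $x_1,\dots,x_k$, and hence $y_k$. They also determine the indicator $\chi_k$ of (16). The sign $\omega_k$ is still uniform, so Lemma 5.1(ii) shows that $\chi_k/\varrho_k$ has conditional expectation at most 1. Successive conditioning gives

$$\mathbb E\prod_{k\in\mathcal I_2}\frac{\chi_k}{\varrho_k}\le1.$$

This product is therefore at most $e^{mT}$, except with probability $e^{-mT}$.

*Conclusion.* The exceptional events, including the failure of $\mathcal G$, have total probability at most $2ne^{-4m}+6n^{-3}+e^{-mT}\le n^{-2}$. Outside them, (15) gives

$$\ln\kappa(S)\ge2T\ln\mu-T-\frac{4\ln n}{m^2}\sum_{k\in\mathcal I_1}|\mathcal J_k|.\tag{18}$$

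No restriction on the filling has been used so far. For filling $q$, the sum is at most $qdLT=8qd\ell mT$, and hence

$$\sum_{k\in\mathcal I_1}|\mathcal J_k|\le\frac{m^2T}{4\ln n}.\tag{19}$$

Thus $\kappa(S)\ge(\mu/e)^{2T}$, and (7) gives the exponential bound in (13).

Since $(3/\sigma)^\theta\ge10^8$ and $T\ge2\ln n$, we have $(3/\sigma)^{\theta T}\ge n^{30}$. By (7) and Lemma 4.3,

$$\kappa(S)\ge(3/\sigma)^{(2-\theta)T}\ge n^{30}(3/\sigma)^{2(1-\theta)T}\ge\kappa(A)^{1-\theta}.$$

Lemma 4.3 also gives $\kappa_2(A)\le K$. ■

*Remark 2* The pattern of the good factor is non-random, so the theorem holds even if the method knows it in advance. The exponent of $\kappa(A)$ cannot be taken larger than 1, since $Z=I$ is causal.

We now turn to the upper bound.

THEOREM 5.3 *Let $A$ be any SPD matrix of order $n$ with $\kappa_p(A)\le K$, where $K>1$. The WLS algorithm with filling $p$ gives*

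$$\kappa(S)\le2K^2n^2\Big(\coth\frac1{2(K-1)}\Big)^{4n}.$$

*In particular, if $K\le2$, then $\kappa(S)\le8n^2\exp\big(10n\,e^{-1/(K-1)}\big)$.*

*Proof* In this proof, $A=R^tR$ is the Cholesky factorization, $V=RZ$, and $W=RZ^*$ for an optimal factor $Z^*$ scaled so that $\|W\|=1$. Write $W=(I+U)D$, with $D$ diagonal and $U$ strictly upper triangular. Set

$$\rho=\tanh\frac1{2(K-1)},\qquad\Lambda=\operatorname{diag}(\rho,\rho^2,\dots,\rho^n).$$

We first show, by a Schwarz–Pick argument, that

$$\|\Lambda^{-1}U\Lambda\|\le1/2.\tag{20}$$

The upper triangular matrix $W(z)=(z^{j-i}W_{ij})$ and its inverse are polynomials in $z$. For $|z|=1$, $W(z)$ is unitarily similar to $W$. By the maximum principle, its singular values lie in $[\omega,1]$ throughout the unit disc, where $\omega=K^{-1/2}$.

For $0\le a<1$, expand $W((z+a)/(1+az))=\Phi_0+\Phi_1z+\cdots$. Then $\Phi_0=W(a)$ and $\Phi_1=(1-a^2)W'(a)$. Apply this function to $\xi+z\xi'$, where $\xi,\xi'$ are unit vectors. Parseval's identity gives

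$$\|\Phi_0\xi\|^2+\|\Phi_1\xi+\Phi_0\xi'\|^2\le2.$$

Choose $\xi'$ so that $\Phi_0\xi'$ points along $\Phi_1\xi$. Then $\omega^2+(\|\Phi_1\xi\|+\omega)^2\le2$, so $\|\Phi_1\|\le(1-\omega^2)/\omega$. Since $D=W(0)$, integration in $a$ yields

$$\|\Lambda^{-1}U\Lambda\|=\|(W(\rho)-W(0))D^{-1}\|\le(K-1)\operatorname{artanh}\rho=1/2.$$

Next, a candidate $u$ in (4) would give $V$ the column $(v^t,1,0,\dots,0)^t$, where $v=R_{k-1}^{-t}r/R_{kk}$. The objective (4) equals $R_{kk}^2(\|V_{k-1}^{-1}v\|^2+\|v\|^2)$. Column $k$ of $I+U=RZ^*D^{-1}$ comes from an admissible candidate. Since $1+\|Ue_k\|^2\le K$, we obtain

$$\|V^{-1}e_k\|^2+\|Ve_k\|^2\le2+\|V^{-1}Ue_k\|^2+\|Ue_k\|^2\le2K+\|V^{-1}Ue_k\|^2.$$

Multiply by $\rho^{2k}$ and sum over $k$. By (20), the number $\Sigma=\|V^{-1}\Lambda\|_F^2+\|V\Lambda\|_F^2$ satisfies $\Sigma\le2Kn+\Sigma/4$. Hence

$$\|V\|\,\|V^{-1}\|\le\tfrac12\rho^{-2n}\Sigma\le\tfrac43Kn\rho^{-2n}.$$

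Squaring proves the first bound. The second follows from $\ln\coth a\le\frac52e^{-2a}$ for $a\ge1/2$. ■

COROLLARY 5.4 *There is an absolute constant $C_1$ such that the following holds for all sufficiently large $n$ and all $2\le q\le n^{1/10}$.*

(i) *Some causal method of filling $q$ gives $\kappa(S)\le8e^{10}n^2$ whenever $\kappa_2(A)\le1+1/\ln n$.*

(ii) *Every causal method of filling $q$ gives $\kappa(S)\ge e^{\sqrt n}$ on some $A$ with $\kappa_2(A)\le1+C_1/\ln n$. For a randomized method, this holds with probability at least $1/2$.*

*Proof* Part (i) is Theorem 5.3 with $p=2$. For (ii), apply Theorem 5.2 with $\theta=1/2$ and $K=1+8C_0/\ln n$, so that $\gamma=n^{-1/4}$. Averaging over $A$ provides a single matrix. ■

## 6. Variants

### 6.1 *Tolerance depending on the smallest eigenvalue*

In the experiments of [1], the tolerance is chosen from $\lambda_{\min}(A)$, which is not a function of $A_k$. This information does not help.

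Replace the last $2\times2$ identity block of $A$ by the block with unit diagonal and off-diagonal entry $1-\lambda_0$. This block has an exact inverse factor of filling one, so Lemma 4.3 still holds. On $\mathcal G$, we now have $\lambda_{\min}(A)=\lambda_0$, a non-random number. Theorem 5.2 therefore extends to methods that are also given $\lambda_{\min}(A)$.

### 6.2 *A bound on the total filling*

A method with a global budget could spend it on the indices of $\mathcal I_1$. We prevent this by hiding them among similar indices, at the price of a larger $\kappa_2(A)$.

THEOREM 6.1 *Let $0<\theta<1$, $\gamma=e^{-C_0/\theta}$, and let $n\ge2$ and $q\ge1$ satisfy $q^2\ln^3n\le\gamma n$. There is a random SPD matrix $A$ of order $n$, with unit diagonal, having the following property. For every causal method that always satisfies $\sum_k|\mathcal J_k|\le qn$, with probability at least $0.9$, we have $\kappa_2(A)\le\gamma^{-1}q\ln n$ and $\kappa(S)$ satisfies the lower bound in* (13).

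*Proof* Use section 4 with $K=2$. Set $C_s=F_s\mathbf U_0+h_{s-1}\mathbf f^t$, with block columns $C_{sj}$. Replace each index of an odd block $(s,j)$ by a group of $M$ consecutive candidates. Each candidate $k$ has its own independent Gaussian vector $g_k$ and the column

$$x_k=e_k+L^{-1/2}C_{sj}g_k.$$

After the group, select one candidate uniformly and independently to be the main index. The others are never used again. A stage now takes at most $6d^2ML$ indices, so the construction still fits. The selected vectors $g_k$ are independent standard Gaussians, as before.

The matrix $H$ does not change within a group. We impose (16) and (17) on every candidate, which requires the same union bound over at most $n$ indices. With earlier selections included in the past, the proof of (18) is unchanged.

Each selection is independent of the sets $\mathcal J_k$ in its group. Hence

$$\mathbb E\sum_{k\in\mathcal I_1}|\mathcal J_k|\le qn/M.$$

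Since $n\le14d^2MLT$, this sum is at most $20qn/M\le2240qd^2\ell mT$ with probability at least $0.95$. This implies (19), and so $\kappa(S)\ge(\mu/e)^{2T}$.

Let $\mathcal D$ have the columns $x_k-e_k$ of the rejected candidates. By Lemma 4.2, $\|(C_1,\dots,C_T)\|\le3$. By Theorem 4.1, the rejected vectors $L^{-1/2}g_k$ of each block form a matrix of norm at most $2\sqrt M$, except with total probability $2ne^{-4m}$. Then $\|\mathcal D\|\le6\sqrt M$.

For rejected $k$, take $z_k^*=\beta e_k$ with $\beta=1/(6\sqrt M)$. Up to a symmetric permutation,

$$RZ^*=\begin{pmatrix}\widetilde W&\beta\mathcal D\\0&\beta I\end{pmatrix},$$

where the singular values of $\widetilde W$ lie in $[0.94,1.06]$. This matrix has norm at most 3, and its inverse has norm at most $14\sqrt M$. Therefore $\kappa_2(A)\le1764M\le\gamma^{-1}q\ln n$.

Finally, for rejected $k$, we have $\|x_k\|\le1+6\sqrt M$ and $\|R^{-1}e_k\|\le1+6\sqrt M\,\|X^{-1}\|$. The bound on $\kappa(A)$ in Lemma 4.3 is thus preserved, and we conclude as in Theorem 5.2. ■

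## 7. Observations

Fix $K>1$. By Theorem 5.2, a causal method needs filling at least of order $\sqrt n/\ln^{3/2}n$ to guarantee a polynomial condition number on all matrices with $\kappa_2(A)\le K$. No choice of supports or coefficients avoids this. A method with smaller filling must let later columns of $A$ influence earlier columns of $Z$, as the joint optimization of [8] does, or leave the present setting, for instance by reordering.

The lower bounds concern worst-case condition numbers, not CG iteration counts. The matrices are dense, and nothing is claimed for banded matrices or discretized differential operators. The WLS algorithm uses dense solves and enumerates supports, so it serves to delimit the lower bound and is not proposed for practical use.

For fixed $q\ge2$ and $1<K\le2$, the bounds on $\ln\kappa(S)$ differ by a factor of order $\ln^2n$. This gap, and fillings between roughly $\sqrt n$ and $n$, remain open.
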